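\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{microtype,fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\epsilon\varepsilon
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\mix}{\mathrm{mix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Slow Mixing in a Blockchain Mining Game:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long-run payoffs in a mining game are informative only if the game reaches its steady state in a reasonable time. Consider two miners under immediate release, one honest and one strategic, with forks truncated at depth $d$, and let $p\in(0,1)$ be the computing share of the strategic miner. Jofr\'e, Pardo, Salas, Verdugo and Verschae showed that for $p=4/5$ some policy has mixing time at least $\frac14(5/4)^d$.

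We give a short proof of this theorem, which needs no lattice path enumeration and yields the bound $\frac14p^{-d}$ for every $p\geq 3/4$. We also derive their upper bound on the mixing time from Doeblin's argument. Finally, we give an independent proof of slow mixing that rests on parity and on a single rare event. It uses a non-monotone policy, and gives the bound $\frac14(5/4)^d$ for $d\geq3$ and every $p\leq 1/2$. A monotone variant does the same for $p\leq 1/7$.
\end{abstract}

\section{Introduction}

Miners in a proof-of-work blockchain are usually compared by their average payoffs over an infinite horizon~\cite{ES,KKKT}. These averages are computed from the stationary distribution of a Markov chain that records the current fork. Since rewards and computing power change over the years, one would like to know how soon this distribution describes the game.

Jofr\'e, Pardo, Salas, Verdugo and Verschae~\cite{JPSVV} studied this question for a strategic miner who faces an honest one, when all blocks are released immediately and forks have depth at most $d$. Their main theorem says that convergence can be exponentially slow: there is a policy whose chain has mixing time at least $\frac14(5/4)^d$ \cite[Theorem~2]{JPSVV}. The parameters are fixed in their proof. The tolerance is $\epsilon=1/4$, and the strategic miner wins each race with probability $p=4/5$. They complement this result with an upper bound for all policies, in terms of the largest deficit that the miner accepts \cite[Theorem~1]{JPSVV}. The purpose of this note is to obtain both results by short, direct arguments.

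\subsection{Our Contribution}

We first reprove the main theorem of~\cite{JPSVV}, with the same policy, parameters and constant. The idea is to look at the sequence of race outcomes rather than at paths in the state space. The chain cannot cross a certain cut in one direction without $d$ wins in a row, and it cannot cross in the other without $d$ losses among $2d$ consecutive races. For $p\geq3/4$, each pattern has probability at most $p^d$ at any given position, and this gives $t_{\mix}(1/4)\geq\frac14p^{-d}$. The entire argument consists of Lemma~\ref{lem:test} and the proof of Theorem~\ref{thm:slow}.

The policy, the cut and the use of a union bound come from~\cite{JPSVV}. The proof there decomposes a hitting event according to the number of wins, sums the resulting binomial coefficients by the hockey-stick identity, compares the sum with a Catalan number, and distinguishes two cases according to the stationary mass of the cut. None of these steps is needed here. The only count we use is that $2d$ races have $4^d$ outcomes.\footnote{The last estimate of the proof in~\cite{JPSVV} discards a factor $(d+1)/d^2$, which is smaller than one for $d\geq2$. This slip is easily repaired, and the factor does not arise in our argument.} We also reprove the upper bound without constructing a coupling. Both proofs are in Section~\ref{sec:conv}.

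In Section~\ref{sec:minority} we prove slow mixing a second time, by a different mechanism. For $d\geq3$ we design a policy under which the chain is almost periodic. Only one rare event has to be excluded, a string of $\lfloor d/3\rfloor$ specified wins, so even the count above disappears. The resulting bound is exponential in $d$ for every fixed $p\in(0,1)$, and it is at least $\frac14(5/4)^d$ for $p\leq1/2$. This policy is not monotone in the sense defined below, but a monotone variant gives $\frac14(5/4)^d$ for $p\leq1/7$. Thus slow mixing does not require a majority of the computing power. We make no claim that these policies are profitable.

\subsection{Related Literature}

The protocol is due to Nakamoto~\cite{Nakamoto}, and Eyal and Sirer~\cite{ES} showed that deviating from it can pay. Kiayias et al.~\cite{KKKT} introduced the immediate-release game and described its strategies by a set of mining states and a landing state. For recent work on incentives in mining, see~\cite{MPT,SNS}. The work closest to ours is~\cite{JPSVV}, and we know of no other proof of its mixing bounds.

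Our tools are classical. The proof of the upper bound is Doeblin's contraction argument~\cite{Doeblin}, applied to the run of wins that drives the coupling in~\cite{JPSVV}. Comparing two initial distributions is a standard way to bound a mixing time from below; see Levin and Peres~\cite{LP}. The rate $4p(1-p)$ is the usual Chernoff rate for a biased coin, and it also governs double-spend probabilities~\cite{GP}. Near-periodicity is a well-known obstruction to mixing, studied for reversible chains by Langer~\cite{Langer}. To our knowledge, it has not been used for the mining game.

\section{Preliminaries: The Markov Chain of the Game}

We recall the model of~\cite{JPSVV}. Fix a depth $d\geq1$ and $p\in(0,1)$, and write $q=1-p$. The players take part in an infinite sequence of independent mining races, numbered $1,2,\ldots$ Each race is a \emph{win} for player~1 with probability $p$, and a \emph{loss} otherwise. Player~2 is honest, that is, follows the Frontier strategy. A state is a pair of integers $(\ell_1,\ell_2)$ with $0\leq\ell_1\leq\ell_2\leq d$, which are the lengths of the two branches.

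\begin{definition}
A capitulation policy for player~1 is a pair $(C,s)$, where $s\in\{0,\ldots,d\}$ and $C:\{0,\ldots,d\}^2\to\{0,1\}$ satisfies $C(\ell_1,d)=1$ for all $\ell_1$. It is monotone if $C(\ell_1,\ell_2)$ is nondecreasing in $\ell_2$.
\end{definition}

Monotonicity is the condition proposed in~\cite{JPSVV} for rational players. Given a policy, race $n$ moves the chain from $X_{n-1}=(\ell_1,\ell_2)$ to $X_n$, where
\[
\text{after a win, } X_n=\begin{cases}(\ell_1+1,\ell_2)&\text{if }\ell_1<\ell_2,\\ (0,0)&\text{if }\ell_1=\ell_2;\end{cases}
\qquad
\text{after a loss, } X_n=\begin{cases}(\ell_1,\ell_2+1)&\text{if }C(\ell_1,\ell_2)=0,\\ (0,s)&\text{if }C(\ell_1,\ell_2)=1.\end{cases}
\]
We call the two moves in the top line \emph{unit steps}. The jump to $(0,0)$ is a capitulation of player~2, and the jump to $(0,s)$ is a capitulation of player~1. A \emph{round} is a sequence of unit steps followed by a capitulation.

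Let $\M$ be the set of states reachable from $(0,0)$ or $(0,s)$, let $P$ be the transition matrix on $\M$, and let $\P_\mu$ be the law of the chain with initial distribution $\mu$. From any state, repeated wins lead to $(0,0)$ and repeated losses lead to $(0,s)$. Hence the chain is irreducible and has a unique stationary distribution $\pi$. With $\|\mu-\nu\|_{\TV}=\max_{S\subseteq\M}|\mu(S)-\nu(S)|$, the mixing time is
\[
t_{\mix}(\epsilon)=\min\Big\{t\geq0:\ \max_{x\in\M}\|P^t(x,\cdot)-\pi\|_{\TV}\leq\epsilon\Big\}.
\]
As in the proof of \cite[Theorem~1]{JPSVV}, the \emph{maximum gap tolerance} is $\overline g=\max_{(\ell_1,\ell_2)\in\M}(\ell_2-\ell_1)$.

\section{Convergence Study for an Honest Opponent}\label{sec:conv}

\subsection{An Upper Bound for Every Policy}

We begin with the upper bound, which shows in particular that the mixing time is finite.

\begin{theorem}[{\cite[Theorem~1]{JPSVV}}]\label{thm:upper}
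For every capitulation policy and all $p,\epsilon\in(0,1)$,
\[
t_{\mix}(\epsilon)\leq\left\lceil\frac{\ln\epsilon}{\ln\big(1-p^{\overline g+1}\big)}\right\rceil(\overline g+1).
\]
\end{theorem}

\begin{proof}
Put $m=\overline g+1$ and $\theta=p^m$. From any state, $m$ consecutive wins leave the chain at $(0,0)$. Therefore $P^m=\theta E+(1-\theta)Q$, where every row of $E$ is $\delta_{(0,0)}$ and $Q$ is a stochastic matrix. If a row vector $v$ has sum zero, then $vE=0$ and $vQ$ has sum zero. Hence
\[
P^{mn}(x,\cdot)-\pi=(\delta_x-\pi)P^{mn}=(1-\theta)^n(\delta_xQ^n-\pi Q^n).
\]
The right-hand side has total variation norm at most $(1-\theta)^n$, and this is at most $\epsilon$ for $n=\lceil\ln\epsilon/\ln(1-\theta)\rceil$.
\end{proof}

\subsection{A Policy with Exponential Mixing Time}

The following standard observation removes the stationary distribution from the problem.

\begin{lemma}\label{lem:test}
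Let $t=t_{\mix}(\epsilon)$. For every $S\subseteq\M$ and all initial distributions $\mu,\nu$,
\[
\P_\mu(X_t\notin S)+\P_\nu(X_t\in S)\geq1-2\epsilon.
\]
\end{lemma}

\begin{proof}
Averaging over the initial state, the first term is at least $1-\pi(S)-\epsilon$ and the second is at least $\pi(S)-\epsilon$.
\end{proof}

We can now prove the main theorem. Its case $p=4/5$, $\epsilon=1/4$ is \cite[Theorem~2]{JPSVV}.

\begin{theorem}\label{thm:slow}
Let $d\geq1$, and consider the monotone policy with $s=d$ and with $C(\ell_1,\ell_2)=1$ exactly when $\ell_2=d$. For all $p\in[3/4,1)$ and $\epsilon\in(0,1/2)$,
\[
t_{\mix}(\epsilon)\geq\Big(\frac12-\epsilon\Big)p^{-d}.
\]
In particular, $t_{\mix}(1/4)\geq\frac14(5/4)^d$ for $p=4/5$.
\end{theorem}

\begin{proof}
Let $t=t_{\mix}(\epsilon)$ and $S=\{(\ell_1,\ell_2)\in\M:\ell_2<d\}$.

Start the chain at $(0,d)$. Outside $S$, every loss sends it back to $(0,d)$, and it takes $d+1$ wins to go from there to $S$. So $X_t\in S$ only if one of the first $t$ races opens a run of $d$ wins. This has probability at most $tp^d$.

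Now start the chain at $(0,0)$, and suppose that $X_t\notin S$. Player~1 never capitulates inside $S$. Hence the chain first leaves $S$ by a sequence of unit steps from $(0,0)$ to some $(\ell_1,d)$ with $\ell_1\leq d$. So one of the first $t$ races opens a window of $2d$ races that contains at least $d$ losses. A window has $4^d$ possible outcomes, and since $q\leq p$, each outcome with at least $d$ losses has probability at most $(pq)^d$. Thus $X_t\notin S$ has probability at most $t(4pq)^d$, which is at most $tp^d$ because $4q\leq1$.

Lemma~\ref{lem:test} gives $2tp^d\geq1-2\epsilon$.
\end{proof}

Taking $p=3/4$ improves the base from $5/4$ to $4/3$. Together, the two theorems determine the worst exponential rate for each $p\geq3/4$.

\begin{corollary}
For $d\geq1$ and $p\in[3/4,1)$,
\[
\tfrac14\,p^{-d}\leq\max_{(C,s)}t_{\mix}(1/4)\leq(d+1)\big\lceil p^{-(d+1)}\ln4\big\rceil.
\]
\end{corollary}

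\begin{proof}
The lower bound is Theorem~\ref{thm:slow}. The upper bound follows from Theorem~\ref{thm:upper}, using $\overline g\leq d$ and $-\ln(1-\theta)\geq\theta$.
\end{proof}

In particular, for fixed $p>4/5$ and large $d$, no policy attains $\frac14(5/4)^d$. Some restriction on $p$ is therefore necessary in the main theorem.

\section{A Minority Miner Case Study}\label{sec:minority}

In this section we give a second proof of slow mixing, which is independent of Theorem~\ref{thm:slow}. Every unit step changes the parity of $\ell_1+\ell_2$. If the capitulations also change it, then the state reveals the parity of the time, and the chain cannot be mixed. We choose the policy so that this remains true for a long time.

\begin{theorem}\label{thm:parity}
Let $d\geq3$ and $k=\lfloor d/3\rfloor$. Consider the policy with $s=2k$ and with $C(\ell_1,\ell_2)=1$ exactly when $\ell_1+\ell_2$ is odd or $\ell_2=d$. For all $p\in(0,1)$ and $\epsilon\in(0,1/2)$,
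\[
t_{\mix}(\epsilon)\geq(1-2\epsilon)p^{-k}.
\]
In particular, $t_{\mix}(1/4)\geq\frac14(5/4)^d$ for $p\leq1/2$.
\end{theorem}

\begin{proof}
Let $x=(0,2k)$, and consider a round that starts at $x$ at an even time and has made $i<2k$ unit steps. Then $\ell_1<2k\leq\ell_2$, so player~2 does not capitulate at the next race. If $i$ is odd, the next race is even-numbered, and a loss returns the chain to $x$. If $i$ is even, the $i/2$ even-numbered races of the round were all wins, so $\ell_2\leq2k+i/2<d$ and the next move is a unit step. Thus the round either ends at $x$ at an even time, or begins with $2k$ unit steps during which all $k$ even-numbered races are wins.

Start the chain at $x$. It follows that $\ell_1+\ell_2\equiv n\pmod2$ at time $n$, unless $k$ consecutive even-numbered races among the first $n$ races are wins. This exception has probability at most $\lfloor n/2\rfloor p^k$. Let $t=t_{\mix}(\epsilon)$, let $S$ be the set of states with $\ell_1+\ell_2\equiv t\pmod2$, and apply Lemma~\ref{lem:test} with $\mu=\delta_x$ and $\nu=P(x,\cdot)$. We get
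\[
1-2\epsilon\leq\P_x(X_t\notin S)+\P_x(X_{t+1}\in S)\leq\Big(\Big\lfloor\frac t2\Big\rfloor+\Big\lfloor\frac{t+1}2\Big\rfloor\Big)p^k=tp^k.
\]
For $p\leq1/2$ this gives $t_{\mix}(1/4)\geq\frac12\,2^k\geq\frac14\,2^{d/3}\geq\frac14(5/4)^d$, since $(5/4)^3<2$.
\end{proof}

The policy of Theorem~\ref{thm:parity} is not monotone. For a minority miner, the same obstruction occurs when player~1 simply gives up at a fixed deficit.

\begin{proposition}
Let $d\geq3$ and $k=\lfloor d/3\rfloor$. Consider the monotone policy with $s=2k$ and with $C(\ell_1,\ell_2)=1$ exactly when $\ell_2-\ell_1>2k$ or $\ell_2=d$. For all $p\in(0,1/2)$ and $\epsilon\in(0,1/2)$,
\[
t_{\mix}(\epsilon)\geq(1-2\epsilon)(4pq)^{-k}.
\]
In particular, $t_{\mix}(1/4)\geq\frac14(5/4)^d$ for $p\leq1/7$.
\end{proposition}

\begin{proof}
In a round that starts at $x=(0,2k)$, the gap $\ell_2-\ell_1$ never exceeds $2k+1$. After an even number $i$ of unit steps the gap is even, hence at most $2k$. So at least $i/2$ of these steps were wins, and $\ell_2\leq2k+i/2$. For even $i<2k$ this gives $C(\ell_1,\ell_2)=0$. As before, player~2 cannot capitulate during the first $2k$ races of the round.

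Therefore the round either ends at $x$ after an even number of races, or begins with $2k$ unit steps of which at least $k$ are wins. Since $p<q$, a given window of $2k$ races contains at least $k$ wins with probability at most $4^k(pq)^k$. The second paragraph of the proof of Theorem~\ref{thm:parity} now applies with this event and with $(4pq)^k$ in place of $p^k$. For the last claim, note that $4pq\leq24/49<1/2$ when $p\leq1/7$.
\end{proof}

\end{document}
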